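# Nonlinear Multiview Analysis under Digital Interference: Identifiability and a Critical Signal-to-Interference Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Post-nonlinear multiview analysis extracts what two views share when every channel suffers an unknown distortion. Its known guarantee holds at any interference power, but requires analog interference. We ask what happens when the interference consists of $Q$-ary pulse amplitude modulation (PAM) symbols and the shared signal stays analog. We study the noiseless population criterion under generic mixing. If the domain of the shared components contains a full line, the known nonlinearity removal theorem survives under the same dimension conditions, even for binary symbols. For a single bounded shared component, the immunity to strong interference is lost: the criterion identifies the component above a critical signal-to-interference ratio and has spurious solutions below it. Assuming fewer channels than interference states in each view, we determine when this ratio is finite, and we compute it exactly for the two smallest models. For fixed mixing that meets a channel-count bound, it falls asymptotically by 6 dB per bit of interference as $Q\to\infty$.**

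***Index Terms*—Multiview analysis, post-nonlinear mixtures, finite alphabets, difference equations, identifiability**

## I. Introduction

Two sensor arrays often observe a weak common signal, each under its own strong interference. Canonical correlation analysis (CCA) recovers the common signal from linear mixtures at any interference power [3]. Lyu and Fu [1], [2] extended this property to post-nonlinear mixtures, in which every channel passes through an unknown invertible function.

In their analysis the interference is what reveals the distortions, because the proof differentiates the matching equation twice with respect to it. The underlying linear model, however, comes from cellular communications [3], where interferers send symbols from a finite alphabet. Such symbols cannot be varied infinitesimally. Does the criterion still remove the distortions, and does it remain indifferent to the interference power?

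Later theory does not answer this question. The null-space approach of [4] also differentiates with respect to several continuous components. The results of [5], [6] allow general mixing, but recover the shared components only up to an unknown invertible map. The affine guarantees of [7] need specific latent distributions. Purely finite-alphabet mixtures were treated by polynomial interpolation in [8], which does not cover an analog shared signal.

We make two contributions. First, we prove that the theorem of [1] holds for digital interference when the shared domain contains a line. Second, for one bounded shared component, we establish and locate a critical interference level, which has no counterpart in the linear or analog theory. Our main tool is a short difference operator that cancels all unknown distortions of a view at once.

Several classical ideas enter the proofs. Sums of ridge functions on lines were studied through difference equations in [9]. Our exact thresholds are relatives of the Fine–Wilf periodicity theorem [10] and the local two-circles theorem [11]. Counting unknowns over large boxes in a group ring is an idea of Tamari [12]. We also use Schwartz's spectral synthesis theorem [13] and Minkowski's second theorem [14].

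## II. Background

### A. The Post-Nonlinear Multiview Model

The model of [1] is

$$\boldsymbol y^{(q)}=\boldsymbol g^{(q)}\big(\boldsymbol A^{(q)}[\boldsymbol s^\top,(\boldsymbol c^{(q)})^\top]^\top\big),\qquad q=1,2. \tag{1}$$

Here $\boldsymbol s\in\mathcal S\subseteq\mathbb R^K$ is shared, and $\boldsymbol c^{(q)}\in\mathcal C_q\subseteq\mathbb R^{R_q}$ is interference. The map $\boldsymbol g^{(q)}$ applies a continuous invertible function to each of the $M_q$ channels. We assume that $(\boldsymbol A^{(1)},\boldsymbol A^{(2)})$ has a joint density.

The population criterion seeks $\boldsymbol B^{(q)}\in\mathbb R^{K\times M_q}$ and continuous, invertible, element-wise maps $\boldsymbol f^{(q)}$ such that

$$\boldsymbol B^{(1)}\boldsymbol f^{(1)}(\boldsymbol y^{(1)})=\boldsymbol B^{(2)}\boldsymbol f^{(2)}(\boldsymbol y^{(2)})\quad\text{on }\mathcal S\times\mathcal C_1\times\mathcal C_2. \tag{2}$$

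The common output is normalized to zero mean and identity covariance. Theorem 1 of [1] takes the $\mathcal C_q$ to be open and assumes

$$K+R_q\le M_q\le R_q(R_q+1)/2,\qquad q=1,2. \tag{3}$$

It concludes that, with probability one, every solution whose $\boldsymbol B^{(q)}$ have no zero entries makes all $f_m^{(q)}\circ g_m^{(q)}$ affine.

### B. Digital Interference

From now on,

$$\mathcal C_q=\{0,1,\dots,Q-1\}^{R_q},\qquad Q\ge2,\qquad L_q=|\mathcal C_q|.$$

Offsets and spacings of the constellation can be absorbed into $\boldsymbol g^{(q)}$ and $\boldsymbol A^{(q)}$. As in [1], all combinations of latent values occur, but independence is not required.

Let $\mathcal B_q$ be the set of vectors in $\mathcal C_q$ with coordinate sum at most two, and put

$$J_q=|\mathcal B_q|-1=\begin{cases}R_q(R_q+1)/2,&Q=2,\\ R_q(R_q+3)/2,&Q\ge3.\end{cases}$$

We drop the index $q$ when discussing one view.

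## III. Multiview Analysis under Digital Interference

### A. Nonlinearity Removal

**Theorem 1 (Nonlinearity Removal).** *Let $K\ge1$ and $Q\ge2$. Assume (3), and assume that $\mathcal S$ contains a fixed full line. With probability one, every solution of (2) whose $\boldsymbol B^{(q)}$ have no zero entries makes all $f_m^{(q)}\circ g_m^{(q)}$ affine on $\mathbb R$.*

The common output is then affine in the latent vector and independent of the interference. It therefore equals $\boldsymbol\Theta\boldsymbol s$ plus a constant, and the normalization makes $\boldsymbol\Theta$ nonsingular. Thus two levels per interferer suffice.

### B. A Difference Equation Formulation

For the remaining results, let $K=1$ and let $\mathcal S$ be an open interval of length $T<\infty$. We assume

$$R_q+1\le M_q<L_q,\qquad q=1,2. \tag{4}$$

For uniformly distributed and centered latent components, the shared component to interference ratio of [1] is

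$$\mathrm{SCIR}=10\log_{10}\frac{T^2}{Q^2-1}\ \text{dB}. \tag{5}$$

Write row $m$ of $\boldsymbol A$ as $a_m[1,\boldsymbol d_m^\top]$, and set $\phi_m(t)=B_{1m}f_m(g_m(a_mt))$. The common value in (2) depends on neither interference vector, so (2) becomes

$$\sum_{m=1}^{M_q}\phi^{(q)}_m\big(s+\boldsymbol d^{(q)}_m\cdot\boldsymbol c\big)=u(s),\qquad s\in\mathcal S,\ \boldsymbol c\in\mathcal C_q,\ q=1,2. \tag{6}$$

The shared component is identified when $u$ is affine.

**Definition 1 (Critical Lengths).** *Let $T^*$ be the infimum of the lengths $T$ for which every continuous solution of (6) has an affine $u$. Define $T^\circ\le T^*$ in the same way, with "polynomial" in place of "affine". The infimum of the empty set is $\infty$.*

Both properties are translation invariant, and both pass to longer intervals by overlapping. The definition ignores invertibility, but this loses nothing.

**Proposition 1.** *Under (4), the following holds with probability one. If $T>T^*$, every solution of (2) outputs an affine function of $s$. If $T<T^*$, some solution has a nonaffine output, although its $\boldsymbol B^{(q)}$ have no zero entries and all its compositions $f_m^{(q)}\circ g_m^{(q)}$ are smooth and strictly monotone.*

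### C. The Critical SCIR

Let $W_q=(Q-1)\sum_m\|\boldsymbol d^{(q)}_m\|_1$ be the total interference swing of view $q$.

**Theorem 2 (Existence of the Threshold).** *Let $K=1$ and assume (4). With probability one:*

*(a) The polynomial threshold satisfies*
$$0<T^\circ\le\frac{W_1}{L_1-M_1}+\frac{W_2}{L_2-M_2}.$$

*(b) $T^*<\infty$ if and only if $M_q\le J_q$ for at least one view. For any such view,*
$$T^*\le\max\Big\{T^\circ,\ \frac{W_q}{J_q+1-M_q}\Big\}.$$

By (a), sufficiently strong digital interference defeats the criterion. For binary symbols, the condition in (b) is the upper bound in (3), imposed on one view. That bound was only sufficient in [1], and here it is exact.

**Theorem 3 (Exact Thresholds).** *Let $K=1$. In each case below, $T^*=T^\circ=D_1+D_2$ with probability one.*

*(a) Both views have $R_q=1$ and $M_q=2$, and $Q\ge3$. Here $D_q=|d_1^{(q)}|+|d_2^{(q)}|$.*

*(b) Both views have $R_q=2$ and $M_q=3$, and $Q=2$. Here*
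$$D_q=\max_\pi\sum_{m=1}^3\boldsymbol d^{(q)}_m\cdot\pi(m)-\min_\pi\sum_{m=1}^3\boldsymbol d^{(q)}_m\cdot\pi(m),$$
*where $\pi$ ranges over the injections of $\{1,2,3\}$ into $\{0,1\}^2$.*

Case (a) is the $2\times2$ model of [2], and case (b) is the smallest model allowed by (3). As an example of (a), take 4-PAM and generic gains near $(1,-0.5)$ and $(0.3,-0.2)$. Then $T^*\approx2$, and the critical SCIR is about $-5.7$ dB.

**Theorem 4 (Six Decibels per Bit).** *Let $K=1$ and $M_q\ge R_q+1$.*

*(a) Let $R=R_1\ge R_2$ and $M_1\le R(R+3)/2$. For almost every fixed pair of mixing matrices, both $T^*$ and $T^\circ$ equal $Q^{1-R+o(1)}$ as $Q\to\infty$.*

*(b) Fix $Q$. Let $R_1=R_2=R$, assume (3), and let the mixing entries be i.i.d. standard Gaussian. With probability tending to one as $R\to\infty$,*
$$Q^{-R-1}\le T^\circ\le R^6Q^{-R}.$$

In both regimes, (5) gives $-(20\log_{10}2+o(1))\log_2L_1$ dB, or about $-6$ dB per bit of interference. In this asymptotic sense, richer interference of the same power makes identification easier.

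These results have three limits. Theorem 4(b) locates only $T^\circ$; in that regime we have no matching upper bound for $T^*$. Theorems 2–4 concern $K=1$. The negative statements concern criterion (2), which does not use knowledge of the alphabet.

## IV. Cancelling the Distortions

### A. Shift Operators

Collect the entries of all $\boldsymbol d^{(q)}_m$ in $\boldsymbol d\in\mathbb R^n$, which has a density. Attach a variable $x_i$ to each entry, and let $\mathcal R=\mathbb Q[x_1^{\pm1},\dots,x_n^{\pm1}]$. The variable $x_i$ acts on functions by $\phi(\cdot)\mapsto\phi(\cdot+d_i)$.

Let $\boldsymbol x_m$ hold the variables of $\boldsymbol d_m$. In multi-index notation, (6) reads $\sum_m\boldsymbol x_m^{\boldsymbol c}\phi_m=u$. The *symbol* of $P\in\mathcal R$ is $\widehat P(\xi)=P(e^{\xi\boldsymbol d})$ for $\xi\in\mathbb C$. The next lemma is an elementary relative of the generic Schanuel property in [15].

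**Lemma 1 (Generic Mixing).** *With probability one:*

*(i) The entries of $\boldsymbol d$ are algebraically independent over $\mathbb Q$. In each view, every square submatrix of $[\boldsymbol d_m^{\boldsymbol c}]_{\boldsymbol c\in\mathcal C,\,m}$ is nonsingular.*

*(ii) If a family in $\mathcal R$ has no common nonunit factor, its symbols have no common zero $\xi\ne0$.*

*Proof.* There are countably many nonzero rational polynomials, and each vanishes on a null set. The determinants in (i) are nonzero polynomials because their expansions consist of distinct monomials.

For (ii), we show that almost surely $e^{\xi\boldsymbol d}$ has transcendence degree at least $n-1$ for every $\xi\neq0$. Its prime ideal in $\mathcal R$ then has height at most one, so it is zero or principal, and (ii) follows.

Suppose the degree is at most $n-2$. Choose a transcendence basis among the coordinates, and two further coordinates $i,j$. Their algebraic dependence on the basis gives integer polynomials $F,G$ vanishing at $e^{\xi\boldsymbol d}$. Here $F\ne0$ does not involve $x_j$, while $G$ remains a nonzero polynomial in $x_j$ after the other coordinates are substituted.

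Fix $F,G,j$ and rationally independent values for the entries other than $d_j$. The equation $\widehat F(\xi)=0$ leaves countably many $\xi$. For each nonzero one, $G$ leaves countably many $d_j$. The exceptional set is $\sigma$-compact, so it is null by Fubini's theorem. There are countably many choices of $F,G,j$. ∎

We work on this event from now on. Monomials correspond bijectively to shifts in the group $\Gamma=\sum_i\mathbb Zd_i\cong\mathbb Z^n$. The *support* of $P$ is the set of its shifts, and its *width* is the diameter of that set in $\mathbb R$. We say that $P$ *annihilates* $u$ on an interval if $Pu(t)=0$ whenever $t+\operatorname{supp}P$ lies in that interval.

**Lemma 2 (Annihilators).** *Consider nonzero operators in $\mathcal R$ whose symbols have no common zero $\xi\ne0$.*

*(i) A continuous function that they all annihilate on $\mathbb R$ is a polynomial.*

*(ii) For two operators $P_1,P_2$ of widths $D_1,D_2$, the same holds on any open interval of length $T>D_1+D_2$.*

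*Proof.* Schwartz's theorem [13] states that a translation-invariant subspace of $C(\mathbb R;\mathbb C)$, closed under locally uniform convergence, is the closed span of the functions $t^ke^{\xi t}$ that it contains. If such a function lies in the common kernel, every symbol vanishes at $\xi$ to order greater than $k$. Hence $\xi=0$ and $k$ is bounded, which proves (i).

For (ii), solve $P_1u=0$ for its rightmost term, and then for its leftmost term. These recurrences extend $u$ continuously to $\mathbb R$ with $P_1u=0$. The function $v=P_2u$ satisfies $P_1v=0$ and vanishes on an interval of length $T-D_2>D_1$. The same recurrences give $v\equiv0$, and (i) applies. ∎

### B. Short Cancellers

**Definition 2 (Canceller).** *A canceller for a view is a family $w=(w_{\boldsymbol c})_{\boldsymbol c\in\mathcal C}$ in $\mathcal R$ with $\sum_{\boldsymbol c}w_{\boldsymbol c}\boldsymbol x_m^{\boldsymbol c}=0$ for every $m$. Its support is the union of the supports of the $w_{\boldsymbol c}$. Its residue is $P=\sum_{\boldsymbol c}w_{\boldsymbol c}$.*

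Applying $w_{\boldsymbol c}$ to (6) and summing over $\boldsymbol c$ removes every $\phi_m$. Thus $Pu(t)=0$ whenever $t+\operatorname{supp}w\subset\mathcal S$. We need cancellers that are short and have nonzero residue.

Give the $j$th variable of every $\boldsymbol x_m$ the degree $\boldsymbol e_j\in\mathbb Z^R$. Call $w$ *homogeneous* if it uses only its own view's variables and, for some $\boldsymbol r$, every monomial of $w_{\boldsymbol c}$ has degree $\boldsymbol r-\boldsymbol c$. Different $w_{\boldsymbol c}$ then share no monomial, so $\operatorname{supp}P=\operatorname{supp}w$. In particular, the residue of a nonzero homogeneous canceller is nonzero and annihilates $u$ on $\mathcal S$.

**Lemma 3 (Short Cancellers).** *Let $\mathcal C'\subseteq\mathcal C$ with $|\mathcal C'|>M$, and let $\varepsilon>W/(|\mathcal C'|-M)$. There is a nonzero homogeneous canceller of width at most $\varepsilon$ with $w_{\boldsymbol c}=0$ for $\boldsymbol c\notin\mathcal C'$.*

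*Proof.* Work in the subgroup of $\Gamma$ generated by this view. Let $F_N$ consist of its elements with integer coordinates bounded by $N$ in absolute value. For $\tau\in\mathbb R$, seek $w_{\boldsymbol c}$, $\boldsymbol c\in\mathcal C'$, supported in $F_N\cap[\tau,\tau+\varepsilon]$. Integrated over $\tau$, the number of unknown coefficients is $|\mathcal C'|\varepsilon|F_N|$.

Channel $m$ imposes one linear equation for each shift that can occur in $\sum_{\boldsymbol c}w_{\boldsymbol c}\boldsymbol x_m^{\boldsymbol c}$. These shifts lie in $F_{N+Q}$. They also lie in the $\tau$-translate of a fixed interval of length $\varepsilon+(Q-1)\|\boldsymbol d_m\|_1$. The integrated number of equations is therefore at most $(M\varepsilon+W)|F_{N+Q}|$.

Since $|F_{N+Q}|/|F_N|\to1$, some $N$ and $\tau$ give more unknowns than equations. This yields a nonzero canceller. For each $\boldsymbol r$, the degree-$(\boldsymbol r-\boldsymbol c)$ parts of the $w_{\boldsymbol c}$ again form a canceller, and one of these is nonzero. ∎

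**Lemma 4 (Degree Bound).** *Suppose that a nonzero homogeneous canceller of width less than $T$ uses only vectors $\boldsymbol c$ with $\|\boldsymbol c\|_1\le k$. If $u$ in a continuous solution of (6) is a polynomial, then $\deg u<k$.*

*Proof.* Let $\mu$ be the least order of vanishing of the $w_{\boldsymbol c}$ at $\boldsymbol x=\boldsymbol 1$, and let $\nu\ge\mu$ be that of $P$. Homogeneity gives

$$V(\boldsymbol z,\boldsymbol x):=\sum_{\boldsymbol c}w_{\boldsymbol c}(\boldsymbol x)\boldsymbol z^{\boldsymbol c}=\boldsymbol z^{\boldsymbol r}P(\boldsymbol x_1/\boldsymbol z,\dots,\boldsymbol x_M/\boldsymbol z),$$

with element-wise division. So $V$ vanishes to order exactly $\nu$ at $(\boldsymbol 1,\boldsymbol 1)$.

Expand $V$ in powers of $\boldsymbol x-\boldsymbol 1$. Some coefficient of order $\mu$ is a nonzero polynomial in $\boldsymbol z$ of degree at most $k$. It vanishes to order at most $k$ at $\boldsymbol 1$, so $\nu\le\mu+k$.

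By Lemma 1(i), the lowest-order form of $P$ at $\boldsymbol 1$ does not vanish at $\boldsymbol d$. Hence $\widehat P$ has a zero of order exactly $\nu$ at $0$. Each $\widehat w_{\boldsymbol c}$ has a zero there of order at least $\mu$.

Regard $w_{\boldsymbol c}$ as a signed measure with transform $\int e^{\xi t}\,dw_{\boldsymbol c}(t)$. For a compactly supported measure of total mass zero, minus its distribution function is supported in the same convex hull, and its transform is the original one divided by $\xi$. Repeating this $\mu$ times gives measures $\omega_{\boldsymbol c}$ with transforms $\widehat w_{\boldsymbol c}/\xi^\mu$.

These satisfy $\sum_{\boldsymbol c}\widehat\omega_{\boldsymbol c}(\xi)e^{\xi\boldsymbol d_m\cdot\boldsymbol c}=0$, so they still cancel every $\phi_m$. With $\omega=\sum_{\boldsymbol c}\omega_{\boldsymbol c}$, we get $\int u(s+t)\,d\omega(t)=0$ for $s$ in an open interval. The first nonzero moment of $\omega$ has order $\nu-\mu$. If $\deg u\ge\nu-\mu$, the integral would be a nonzero polynomial in $s$. Hence $\deg u<\nu-\mu\le k$. ∎

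### C. Two Elementary Facts

**Lemma 5 (Polynomial Compositions).** *Let $M\le J$, and let the $p_m$ be polynomials. If $\sum_mp_m(s+\boldsymbol d_m\cdot\boldsymbol c)$ is independent of $\boldsymbol c\in\mathcal B$ for all $s$ in an open interval, then every $p_m$ is affine.*

*Proof.* Otherwise, differentiate in $s$ until the largest degree is two. Let $\boldsymbol\beta\ne\boldsymbol 0$ hold the quadratic coefficients. The coefficient of $s$ in the first difference in $c_j$ gives $\sum_m\beta_md_{mj}=0$. Second differences give $\sum_m\beta_md_{mi}d_{mj}=0$ whenever $\boldsymbol e_i+\boldsymbol e_j\in\mathcal B$. These $J\ge M$ equations force $\boldsymbol\beta=\boldsymbol 0$ by Lemma 1(i), a contradiction. ∎

**Lemma 6 (Isolated Symbols).** *Suppose that, in both views, every $\boldsymbol c$ has a channel $m(\boldsymbol c)$ with $|\boldsymbol d_{m(\boldsymbol c)}\cdot(\boldsymbol c-\boldsymbol c')|\ge T$ for all $\boldsymbol c'\ne\boldsymbol c$. Then $T^\circ\ge T$.*

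*Proof.* Take a nonzero smooth $u$ with compact support in $\mathcal S$. Set $\phi_m(t)=\sum_{\boldsymbol c:\,m(\boldsymbol c)=m}u(t-\boldsymbol d_m\cdot\boldsymbol c)$. In equation (6) for $\boldsymbol c'$, all terms with $\boldsymbol c\ne\boldsymbol c'$ vanish, and the remaining term is $u(s)$. ∎

## V. Proofs of the Main Results

### A. Proof of Proposition 1

The first claim follows from Definition 1. Let $T<T^*$, and take a continuous solution of (6) with nonaffine $u$ on a slightly longer interval. Restrict it to a compactly contained subinterval of length $T$ on which $u$ is nonaffine. Convolve all functions with a narrow smooth kernel, and cut off the $\phi_m$ outside the range in use. This gives a smooth solution with bounded derivatives and nonaffine $u$.

In each view, choose $\boldsymbol\beta$ with

$$\sum_m\beta_m=1,\qquad\sum_m\beta_m\boldsymbol d_m=\boldsymbol 0. \tag{7}$$

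By Lemma 1(i) and Cramer's rule, any $R+1$ channels support a solution that is nonzero on all of them. A generic solution therefore has no zero entry.

Put $B_{1m}=1$, and define $f_m$ by $f_m(g_m(a_mt))=\beta_mt+\delta\phi_m(t)$. For small $\delta>0$ these functions are strictly monotone, and both views output $s+\delta u(s)$. Centering and scaling complete the construction. ∎

### B. Proof of Theorem 2

(a) In each view the numbers $\boldsymbol d_1\cdot\boldsymbol c$ are distinct, so Lemma 6 gives $T^\circ>0$. Now let $T$ exceed the stated bound. Lemma 3 with $\mathcal C'=\mathcal C_q$ gives two nonzero annihilators of $u$ whose widths sum to less than $T$. They involve disjoint sets of variables, so they are coprime. By Lemmas 1(ii) and 2(ii), $u$ is a polynomial.

(b) Suppose that $M_q\le J_q$ and that $T$ exceeds the stated maximum. Then $u$ is a polynomial. Lemma 3 with $\mathcal C'=\mathcal B_q$ and Lemma 4 with $k=2$ show that it is affine.

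Conversely, suppose that $M_q\ge J_q+1$ in both views. By Lemma 1(i), each view has a vector $\boldsymbol\beta$ with $\sum_m\beta_m=1$ and $\sum_m\beta_m\boldsymbol d_m^{\boldsymbol c}=0$ for all nonzero $\boldsymbol c\in\mathcal B$. Then

$$\sum_m\beta_m(s+\boldsymbol d_m\cdot\boldsymbol c)^2=s^2+\sum_j\kappa_jc_j^2,\qquad\kappa_j=\sum_m\beta_md_{mj}^2.$$

If $Q\ge3$ then $\boldsymbol\kappa=\boldsymbol 0$, and if $Q=2$ then $c_j^2=c_j$. Choose $\boldsymbol\alpha$ with $\sum_m\alpha_m=0$ and $\sum_m\alpha_m\boldsymbol d_m=-\boldsymbol\kappa$. The functions $\phi_m(t)=\beta_mt^2+\alpha_mt$ solve (6) with $u=s^2$ for every $T$. ∎

### C. Proof of Theorem 1

Restrict the first row of (2) to the given line and to binary symbols. This gives (6) with $Q=2$ and $\mathcal S=\mathbb R$. Here $a_m$ is the gain of channel $m$ along the line, and $\boldsymbol d$ still has a density. Condition (3) implies (4) and $M_q\le J_q$, so $u$ is affine by Theorem 2(b).

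Fix a view. Using (7), subtract affine functions from the $\phi_m$ so that $\sum_m\boldsymbol x_m^{\boldsymbol c}\phi_m=0$ on $\mathbb R$. By the adjugate identity, every $M\times M$ minor of $[\boldsymbol x_m^{\boldsymbol c}]_{\boldsymbol c\in\mathcal B,\,m}$ annihilates every $\phi_m$.

We claim that these minors have no common factor. Suppose that a nonconstant polynomial $G$ divides them all. After relabeling, $G$ involves $\boldsymbol z=\boldsymbol x_M$. Work over the field $\mathbb Q(\boldsymbol x_1,\dots,\boldsymbol x_{M-1})$. The minors span the space $\mathcal H$ of multilinear polynomials in $\boldsymbol z$ of degree at most two that vanish at $\boldsymbol x_1,\dots,\boldsymbol x_{M-1}$. Its dimension is $|\mathcal B|-M+1\ge2$, so $G$ must have degree one in $\boldsymbol z$.

Say $G$ involves $i$ coordinates of $\boldsymbol z$. Then $\mathcal H/G$ is a space of affine functions of the other $R-i$ coordinates, of dimension at least two. Each of the $M-1$ points is a zero of $G$ or a common zero of $\mathcal H/G$. Their coordinates are independent indeterminates, so at most $i$ points are of the first kind and at most $R-i-1$ are of the second. Thus $M\le R$, contradicting (3).

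By Lemmas 1(ii) and 2(i), every $\phi_m$ is a polynomial, and Lemma 5 makes it affine. Since $B_{1m}\ne0$ and $a_m\ne0$, the composition $f_m\circ g_m$ is affine on $\mathbb R$. ∎

### D. Proof of Theorem 3

*Step 1: The basic canceller.* In case (a), define $w$ by $\sum_cw_cz^c=(z-x_1)(z-x_2)$. In case (b), let the $w_{\boldsymbol c}$ be the signed maximal minors of the $4\times3$ matrix $[\boldsymbol x_m^{\boldsymbol c}]$. In both cases $w$ is a homogeneous canceller of width $D_q$ that uses only $\|\boldsymbol c\|_1\le2$. Call its residue $P_q$. Lemmas 1, 2 and 4 give $T^*\le D_1+D_2$.

The residue of every canceller of view $q$ is a multiple of $P_q$ in $\mathcal R$. In case (a), its generating polynomial $\sum_cw_cz^c$ has the roots $x_1,x_2$, so it is divisible by $(z-x_1)(z-x_2)$; now set $z=1$. In case (b), it is proportional to the vector of minors, whose entries have no common factor by Section V-C.

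*Step 2: A finitely supported solution.* Let $T<D_1+D_2$, so that

$$\theta:=T-(T-D_1)_+-(T-D_2)_+>0.$$

Let $F_N$ now be the box in the whole group $\Gamma$, and put $E=\{\gamma\in F_N:\tau+\gamma\in\mathcal S\}$. Consider the finite linear system

$$\sum_m\Phi^{(q)}_m\big(\gamma+\boldsymbol d^{(q)}_m\cdot\boldsymbol c\big)=U(\gamma),\qquad\gamma\in E,\ \boldsymbol c\in\mathcal C_q,\ q=1,2. \tag{8}$$

For each view, the left null vectors of the coefficient matrix of $\Phi^{(q)}$ are exactly the cancellers supported in $E$. So $U\in\mathbb Q^E$ extends to a solution if and only if it is orthogonal to all their residues.

Write such a residue as $P_qG$. Newton polytopes add under multiplication, and $E$ is the set of lattice points of a convex set. Hence every shift $\gamma$ of $G$ satisfies $\gamma+\operatorname{supp}P_q\subseteq E$. Integrated over $\tau$, the number of such $\gamma$ is at most $(T-D_q)_+|F_N|$, while $\int|E|\,d\tau=T|F_N|$. The dimension of the space of admissible $U$ therefore integrates to at least $\theta|F_N|$.

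Now require every unknown in (8) whose argument lies outside $F_{N-Q}$ to vanish. Those arguments lie in $F_{N+Q}$, and each occurs only for $\tau$ in a set of bounded length. The number of extra conditions thus integrates to $o(|F_N|)$.

For large $N$, a solution with $U\ne0$ therefore survives for a set of $\tau$ of positive measure. Choose such a $\tau$ for which $\tau+\Gamma$ misses the endpoints of $\mathcal S$, and extend all unknowns by zero. If $\gamma\notin F_N$, every term in (8) is zero. So (8) holds for all $\gamma\in\Gamma$ with $\tau+\gamma\in\mathcal S$.

*Step 3: Smoothing.* For a narrow smooth bump $\rho$ centered at zero, set

$$u(s)=\sum_\gamma U(\gamma)\rho(s-\tau-\gamma),\qquad\phi^{(q)}_m(t)=\sum_\gamma\Phi^{(q)}_m(\gamma)\rho(t-\tau-\gamma).$$

The two sides of (6) differ by finitely many bumps centered outside the closure of $\mathcal S$. If $\rho$ is narrow enough, (6) holds, and $u$ is nonzero with compact support in $\mathcal S$. Such a $u$ is not a polynomial, so $T^\circ\ge D_1+D_2$. ∎

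### E. Proof of Theorem 4

*(a), lower bound.* Fix $\eta>0$. Within a bounded region of $\mathbb R^R$, the set where $|\boldsymbol d_m\cdot\boldsymbol v|<\|\boldsymbol v\|_\infty^{1-R-\eta}$ has measure $O(\|\boldsymbol v\|_\infty^{-R-\eta})$. This is summable over nonzero $\boldsymbol v\in\mathbb Z^R$. By the Borel–Cantelli lemma, almost surely there is $\kappa>0$ with

$$|\boldsymbol d_m\cdot\boldsymbol v|\ge\kappa\|\boldsymbol v\|_\infty^{1-R-\eta}\quad\text{for all }m\text{ and all integer }\boldsymbol v\ne\boldsymbol 0. \tag{9}$$

The same bound holds in view 2, since $R_2\le R$. Lemma 6 gives $T^\circ\ge\kappa Q^{1-R-\eta}$.

*(a), upper bound.* If $R=1$, the bound follows from Theorem 2(b), because $T^*$ is nonincreasing in $Q$. Let $R\ge2$ and work in view 1.

The convex body $\{\boldsymbol v\in\mathbb R^R:\|\boldsymbol v\|_\infty\le N,\ |\boldsymbol d_m\cdot\boldsymbol v|\le N^{1-R}\}$ has volume bounded below as $N\to\infty$. By (9), its first successive minimum with respect to $\mathbb Z^R$ is at least $N^{-o(1)}$. Minkowski's second theorem [14] bounds the product of the $R$ minima by $2^R$ divided by the volume. So the last minimum is at most $N^{o(1)}$.

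Take $N=Q^{1-\eta}$ with $\eta$ small. For large $Q$, each channel $m$ then has $R$ linearly independent integer vectors with

$$\|\boldsymbol v\|_\infty\le H:=Q^{1-\eta/2},\qquad|\boldsymbol d_m\cdot\boldsymbol v|\le\varepsilon:=Q^{1-R+R\eta}. \tag{10}$$

Let $\boldsymbol v_m,\boldsymbol v'_m$ be two of them. Also put $\boldsymbol d_0=\boldsymbol 0$, $\phi_0=-u$, $\boldsymbol v_0=\boldsymbol e_1$ and $\boldsymbol v_0'=\boldsymbol e_2$. Center $\mathcal S$ at zero, take $T=2(R+M+1)\varepsilon$, and let $\boldsymbol c_0$ be a symbol vector nearest the center of $\mathcal C$.

Fix a channel $k\ge1$ and let $m\in\{0,\dots,M\}\setminus\{k\}$. The move $(s,\boldsymbol c)\mapsto(s-\boldsymbol d_m\cdot\boldsymbol v_m,\boldsymbol c+\boldsymbol v_m)$ fixes the argument of $\phi_m$. It shifts the argument of $\phi_k$ by $h_m=(\boldsymbol d_k-\boldsymbol d_m)\cdot\boldsymbol v_m$. Write $\Delta_h\phi=\phi(\cdot+h)-\phi$. Differencing (6) along all $M$ moves gives, for large $Q$,

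$$\Big(\prod_{m\ne k}\Delta_{h_m}\Big)\phi_k(s+\boldsymbol d_k\cdot\boldsymbol c)=0\quad\text{if }|s|\le R\varepsilon,\ \|\boldsymbol c-\boldsymbol c_0\|_\infty\le Q/3. \tag{11}$$

Given $\boldsymbol z\in\mathbb R^R$, round its coordinates in the basis (10) for channel $k$. This gives an integer vector $\boldsymbol c$ with $\|\boldsymbol c-\boldsymbol z\|_\infty\le RH$ and $|\boldsymbol d_k\cdot(\boldsymbol z-\boldsymbol c)|\le R\varepsilon$. Hence the arguments in (11) cover the interval

$$I_k=\{\boldsymbol d_k\cdot\boldsymbol z:\|\boldsymbol z-\boldsymbol c_0\|_\infty<Q/4\},$$

whose length is proportional to $Q$. The vectors $\boldsymbol v'_m$ give a second annihilator of $\phi_k$ on $I_k$, with steps $h'_m$. Both annihilators have width $O(H)=o(Q)$.

Any $h_m$ and $h'_{m'}$ are nonproportional integer linear forms in $\boldsymbol d$, so their ratio is irrational. The two symbols therefore have no common nonzero zero. By Lemma 2(ii), $\phi_k$ is a polynomial on $I_k$.

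For $s\in\mathcal S$ and $\boldsymbol c\in\boldsymbol c_0+\mathcal B$, the argument of each $\phi_k$ lies in $I_k$. Lemma 5 shows that these polynomials are affine, and hence so is $u$. Thus $T^*=O(Q^{1-R+R\eta})$. Since $\eta$ is arbitrary and $T^\circ\le T^*$, part (a) follows.

*(b).* For a nonzero integer vector $\boldsymbol v$, the variable $\boldsymbol d_m\cdot\boldsymbol v$ is Cauchy with scale at least one, so its density is at most $1/\pi$. Take $T=Q^{-R-1}$. A given channel fails to isolate a given $\boldsymbol c$, in the sense of Lemma 6, with probability at most $2Q^RT/\pi=2/(\pi Q)$. The channels are independent and number more than $R$. The hypothesis of Lemma 6 therefore fails with probability at most $2Q^R(2/(\pi Q))^R\to0$.

For the upper bound, note that $M_q\le R^2$. With probability tending to one, all $|a_m|\ge R^{-5/2}$, and the absolute interference gains of each view sum to at most $R^3$. Then $W_q\le QR^{11/2}$, and Theorem 2(a) gives $T^\circ\le R^6Q^{-R}$ for large $R$. ∎

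## VI. Conclusion

We studied post-nonlinear multiview analysis with finite-alphabet interference. Under generic mixing and the dimension conditions of [1], binary interferers suffice for nonlinearity removal when the shared domain contains a line. For one bounded shared component, the criterion has a critical SCIR, which we located exactly in the two smallest models and asymptotically for large constellations. The order of the affine threshold for many binary interferers, and the effect of noise near the threshold, remain open.

## References

[1] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-based implementation," in *Proc. IEEE SAM*, 2020.

[2] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-assisted implementation," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[3] M. S. Ibrahim and N. D. Sidiropoulos, "Cell-edge interferometry: Reliable detection of unknown cell-edge users via canonical correlation analysis," in *Proc. IEEE SPAWC*, 2019.

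[4] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," in *Proc. NeurIPS*, 2022.

[5] Q. Lyu, X. Fu, W. Wang, and S. Lu, "Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective," in *Proc. ICLR*, 2022.

[6] P. A. Karakasis and N. D. Sidiropoulos, "Revisiting deep generalized canonical correlation analysis," *IEEE Trans. Signal Process.*, vol. 71, 2023.

[7] Z. Han, S. Matthes, and H. Shen, "Provable subspace identification of nonlinear multi-view CCA," arXiv:2602.23785, 2026; see also arXiv:2510.04758.

[8] M. Castella, "Inversion of polynomial systems and separation of nonlinear mixtures of finite-alphabet sources," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[9] V. E. Ismailov and A. Pinkus, "Interpolation on lines by ridge functions," *J. Approx. Theory*, vol. 175, 2013; see also A. Akhmedov and V. Ismailov, arXiv:2408.06443.

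[10] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[11] C. A. Berenstein and R. Gay, "A local version of the two-circles theorem," *Israel J. Math.*, vol. 55, 1986.

[12] D. Tamari, "A refined classification of semi-groups leading to generalised polynomial rings with a generalised degree concept," in *Proc. Int. Congress of Mathematicians*, 1954.

[13] L. Schwartz, "Théorie générale des fonctions moyenne-périodiques," *Ann. of Math.*, vol. 48, 1947.

[14] J. W. S. Cassels, *An Introduction to the Geometry of Numbers*. Springer, 1959.

[15] M. Bays, J. Kirby, and A. J. Wilkie, "A Schanuel property for exponentially transcendental powers," *Bull. London Math. Soc.*, vol. 42, 2010.
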